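# The Price of Dynamic Consistency under Biased Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with discount factor δ and no prior wants to do almost as well as each of N experts, after every history. She observes all payoffs, including her own, through the noise model of Schlag and Zapechelnyuk (2009), with contamination level λ and relative bias at most κ < 1−λ. They bound her error, multiplied by 1−λ, by κ + O(√N(1−δ)^{1/4}). We show that the optimum is (1−1/N)κ plus a learning term, and we determine this term for all N and δ up to factors that depend only on 1−λ−κ. For fixed N and κ > 0 it has order (1−δ)^{2/3}, whereas an agent who can commit achieves order 1−δ. Without bias the two orders coincide. We find the leading constant exactly under commitment. Without commitment we find it exactly for two experts and within a factor of 1.59 for every N.

## 1 Introduction

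Records of past performance are seldom neutral. Advisers embellish their results, and bad outcomes go unreported. Such errors do not average out, so a decision maker faces a loss that no amount of patience removes. How large is this loss, how closely can she approach it, and does it matter whether she can commit to her strategy?

We study these questions in the model of Schlag and Zapechelnyuk (2009), henceforth SZ. A strategy is *sequentially ε-optimal* if, after every history, its expected discounted future payoff is at most ε below that of each expert. In their Section 7, every observed payoff mixes the true payoff with noise of weight λ, and the mean noise of different experts differs by at most θ. Write κ = λθ and β = 1−δ. Their Propositions 2 and 5 give

$$(1-\lambda)\varepsilon\le \kappa+O(\sqrt N\,\beta^{1/4}).\tag{1}$$

This bound is informative only if κ < 1−λ, which we assume throughout. Replacing their rule by one that has optimal order without noise improves the second term to $O(\sqrt{\beta\ln N})$ and leaves the first unchanged.

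We determine how far both terms can be improved. For fixed N and κ > 0, the least attainable value of (1−λ)ε is

$$\Big(1-\frac1N\Big)\kappa+\Theta(\beta^{2/3}).$$

If the guarantee is needed only from the viewpoint of the first period, the second term becomes Θ(β). Dynamic consistency therefore costs a constant factor when observations are unbiased, but changes the exponent when they are biased. The change occurs when κ passes $N\sqrt\beta$. No better-reply strategy of the kind studied by SZ reduces the first term of (1). Nor does any rule whose error vanishes when there is no bias.

Our results relate to three strands of earlier work. The first seeks guarantees from every starting time (Herbster and Warmuth, 1998; Daniely et al., 2015; Schlag and Zapechelnyuk, 2017) or under discounting (Andoni and Panigrahy, 2013; Kamble et al., 2016; Yang et al., 2026). The order $\sqrt{\beta\ln N}$ for exact observations follows from standard methods, and we do not claim it as new.

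The second concerns imperfect observations. Resler and Mansour (2018) obtain tight rates in several models of noisy feedback. They show that regret is linear when noise rates vary and are unobserved. General tools for partial monitoring, with guarantees from the first period, are developed by Rustichini (1999) and Mannor et al. (2014). That unidentified payoffs call for diversification is known from static treatment choice (Manski, 2007; Stoye, 2007), and our factor 1−1/N has the same origin.

The third is the theory of repeated games with incomplete information (Zamir, 1971; Aumann and Maschler, 1995). We borrow its recursion over beliefs. Convergence faster than the square-root rate is known there and in approachability (Mannor and Perchet, 2013; Sandomirskiy, 2015), so the order β under commitment has close precedents. The main new result is the β^{2/3} law. Sequential optimality limits the total curvature of the value function in that recursion, and we construct a strategy that matches the resulting bound.

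Section 2 gives an example and Section 3 the model. Section 4 states the main result and describes the strategy. Sections 5–7 examine the roles of commitment, of the number of experts, and of knowing the bias. Section 8 concludes. Proofs are in Appendix A.

## 2 Motivational Example

Every period a foundation supports one of two programs. It receives a report on the results of both, but never sees the true results. Each reported figure is falsified with probability 0.1, so λ = κ = 0.1. Let 1−δ = 10⁻⁶, as in the first row of SZ's Table 1. Their strategy then guarantees an error of (0.1+0.0653)/0.9 ≈ 0.184.

Suppose the reports always favor the first program by a hair. A better-reply strategy settles on that program, although the second may be better by almost 0.1/0.9 ≈ 0.111. Tossing a coin would halve this loss. But the foundation cannot toss a coin forever, because large reported differences are real.

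The strategy of Section 4 stays near the coin toss until the evidence is strong enough. Our bounds place the least attainable error between 0.0555 and 0.0574. The leading-order formula for the learning term gives 1.7·10⁻⁴ if the guarantee must hold after every history, and 1.3·10⁻⁶ under commitment.

## 3 Preliminaries

There is a set J = {1,…,N} of experts, N ≥ 2. In period t Agent follows an expert $i_t$, drawn from a lottery $p_t$. Simultaneously Nature draws true payoffs $u_t\in[0,1]^N$ and reports $y_t\in[0,1]^N$. This draw may depend on the past, and given the past it is independent of $i_t$. Agent observes only her own choices and the reports. In particular, her own reported payoff is $y_t(i_t)$.

Nature is *admissible* if

$$y_t=(1-\lambda)u_t+\lambda\xi_t,$$

where the conditional means of $\xi_t(1),\dots,\xi_t(N)$ given the past lie in a common interval of length θ. Here λ ∈ [0,1) and θ ∈ [0,1]. We write

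$$\beta=1-\delta,\qquad \kappa=\lambda\theta,\qquad d=1-\lambda-\kappa,$$

and assume d > 0. This implies κ < 1/2. Except in Section 7, Agent knows κ.

As in SZ's Appendix A, payoffs are compared along the realized path. The future regret for expert j at time t is

$$R_t(j)=\beta\sum_{s\ge t}\delta^{s-t}\big(u_s(j)-u_s(i_s)\big).$$

A strategy is *sequentially ε-optimal* if the expectation of $R_t(j)$ is at most ε for every j and t, every history before t, and every admissible Nature. It is *ex ante ε-optimal* if this holds for t = 1. Let $\varepsilon^{\rm seq}$ and $\varepsilon^{\rm com}$ be the respective infima of ε over all strategies. Define the *learning terms* by

$$(1-\lambda)\varepsilon^{\rm seq}=\Big(1-\frac1N\Big)\kappa+\Gamma^{\rm seq},\qquad (1-\lambda)\varepsilon^{\rm com}=\Big(1-\frac1N\Big)\kappa+\Gamma^{\rm com}.$$

Clearly $\Gamma^{\rm com}\le\Gamma^{\rm seq}\le1$. Our upper bounds use only the reports, so they apply to any action set and any experts. The lower bounds need only N actions and N constant experts.

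Let $e_j$ be the j-th unit vector and $\bar p$ the uniform lottery. Put

$$r_t(j)=(e_j-p_t)\cdot y_t+\kappa\big(1/N-p_t(j)\big).\tag{2}$$

Let $E_t$ denote expectation given the past. Since $\lambda\sum_ip_t(i)E_t[\xi_t(i)-\xi_t(j)]\le\kappa(1-p_t(j))$, we have

$$(1-\lambda)E_t[u_t(j)-u_t(i_t)]\le(1-1/N)\kappa+E_t[r_t(j)].\tag{3}$$

Below, $c_d$ denotes a positive constant that depends only on d and may change between occurrences.

## 4 Conditioning on Biased Reports

Let ρ = 1 if N is even and ρ = 1−1/N² if N is odd. Let $C_*=\frac38(\pi^2/2)^{1/3}\approx0.638$.

**Theorem 1.** *Fix N, λ and θ with 0 < κ < 1−λ. As δ → 1,*

$$\Gamma^{\rm com}=(1+o(1))\frac{\rho N\beta}{16\kappa}$$

*and*

$$\rho-o(1)\le\frac{\Gamma^{\rm seq}}{C_*(N\beta^2/\kappa)^{1/3}}\le\Big(2-\frac2N\Big)^{2/3}+o(1).$$

*In particular, with two experts,*

$$(1-\lambda)\varepsilon^{\rm seq}=\frac\kappa2+\Big(\frac38+o(1)\Big)\Big(\frac{\pi^2(1-\delta)^2}{\kappa}\Big)^{1/3}.$$

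For every N, the upper and lower constants for $\Gamma^{\rm seq}$ differ by a factor of at most $2^{2/3}<1.59$. The theorem combines Propositions 1 and 2.

The upper bounds come from one family of strategies. Choose $a_0>0$, $a_1\ge0$ and $a_2\in[0,\kappa]$. On [0,1] define

$$G(v)=a_0+a_1v+a_2(v-1/N)^2,\qquad f''(v)=\kappa+\frac1{8G(v)},\qquad f(1/N)=f'(1/N)=0.$$

Let $F(p)=\sum_jf(p(j))$. Agent starts with $p_1=\bar p$ and then chooses the lottery

$$p_{t+1}=\arg\max_p\big\{p\cdot(\nabla F(p_t)+y_t-\kappa p_t)-\delta F(p)\big\}.\tag{4}$$

This is a variant of mirror descent (see Beck and Teboulle, 2003), adapted to bias in two ways. First, each expert's report is reduced by κ times the probability of following him, which pulls Agent toward the uniform lottery. Second, G governs how strongly she reacts to a report. With $a_2>0$ she reacts weakly near the uniform lottery and strongly far from it.

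Let $L=f'(1)-f'(0)=\kappa+\int_0^1dv/(8G(v))$.

**Proposition 1.**

*(a) Under (4), for every sequence of reports and all t and j,*

$$\beta\sum_{s\ge t}\delta^{s-t}r_s(j)\le Na_0+a_1+3\beta L.$$

*Hence the right side bounds $\Gamma^{\rm seq}$.*

*(b) For fixed N and κ > 0, as δ → 1,*

$$\Gamma^{\rm seq}\le(2-2/N)^{2/3}C_*(N\beta^2/\kappa)^{1/3}+O(\beta\ln(1/\beta)).$$

*(c) For κ > 0 and every δ, $\Gamma^{\rm com}\le\rho N\beta/(16\kappa\delta)$.*

## 5 The Role of Commitment

Here is an informal explanation of the exponent 2/3. Take two experts, and let Agent follow the first with probability 1/2+x. Reacting to reports is costly when they merely fluctuate. To keep her learning term at Γ, she can move x by only about Γ+κx² per period. Switching from one expert to the other then takes about

$$\int\frac{dx}{\Gamma+\kappa x^2}\asymp\frac1{\sqrt{\Gamma\kappa}}$$

periods. Suppose her performance is evaluated just as the reports turn against her favorite. Then each of these periods adds order β to her regret. Thus $\Gamma\gtrsim\beta/\sqrt{\Gamma\kappa}$, which gives $\Gamma\gtrsim(\beta^2/\kappa)^{1/3}$.

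A committed Agent can turn much more slowly. By the time she leans toward one expert she has built up a lead over the other, and that lead pays for the turn. Sequential optimality gives her no credit for it.

The next result applies to all strategies, with no restriction on memory.

**Proposition 2.**

*(a) $\Gamma^{\rm com}\ge c_d\min\{N\beta/\kappa,\sqrt\beta\}$, where the first entry is infinite if κ = 0. For fixed N, λ and θ with κ > 0, $\Gamma^{\rm com}\ge(1-o(1))\rho N\beta/(16\kappa)$ as δ → 1.*

*(b) If $N\sqrt\beta\le\kappa$, then $\Gamma^{\rm seq}\ge c_d(N\beta^2/\kappa)^{1/3}$. For fixed N, λ and θ with κ > 0, $\Gamma^{\rm seq}\ge(\rho-o(1))C_*(N\beta^2/\kappa)^{1/3}$ as δ → 1.*

These lower bounds hold even if payoffs and reports are binary and each report is falsified with probability at most λ.

## 6 The Role of the Number of Experts

Theorem 1 holds N and κ fixed. When all parameters vary, the relevant quantity is

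$$z=N\sqrt\beta/\kappa,$$

with z = ∞ if κ = 0.

**Theorem 2.** *Write X ≍ Y for $c_dY\le X\le6Y$. For all N ≥ 2, all δ ∈ (0,1), and all λ and θ with d > 0:*

*(a) if z ≤ 1, then $\Gamma^{\rm com}\asymp z\sqrt\beta$ and $\Gamma^{\rm seq}\asymp z^{1/3}\sqrt\beta$;*

*(b) if z ≥ 1, then both learning terms are $\asymp\min\{1,\sqrt{\beta\ln(1+\min\{z,N\})}\}$.*

So the ratio $\Gamma^{\rm seq}/\Gamma^{\rm com}$ has order $\max\{1,z^{-2/3}\}$. There are three regimes. A bias below $\sqrt\beta$ leaves the order of the learning term unchanged. A bias between $\sqrt\beta$ and $N\sqrt\beta$ reduces the effective number of experts from N to z. A larger bias makes the dependence on N polynomial and separates commitment from dynamic consistency.

## 7 The Role of Knowing the Bias

Strategy (4) uses κ, whereas SZ's strategy does not. Their *better-reply strategies* score Agent and the experts by the average, or the α-discounted sum, of past reports. Whenever some expert scores at least as high as Agent, she follows no expert who scores below her.

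**Proposition 3.** *Let κ > 0. A sequentially ε-optimal better-reply strategy has (1−λ)ε ≥ κ, whatever δ and α ∈ (0,1) are. The same bound holds in the limit δ → 1 for every family of strategies whose error tends to zero when θ = 0.*

Thus the first term in (1) is tight for the whole class considered by SZ. With two experts we can describe exactly the limiting errors available to an Agent who is unsure of the bias.

**Proposition 4.** *Let N = 2 and 0 < λ ≤ 1/3. Take $\theta_1,\dots,\theta_m\in[0,1]$ and $v_1,\dots,v_m\ge0$, and put $\kappa_l=\lambda\theta_l$. The following are equivalent.*

*(i) There are strategies, one for each δ, that are sequentially $(v_l+o(1))/(1-\lambda)$-optimal under $\theta_l$ for all l simultaneously, as δ → 1.*

*(ii) $\sqrt{v_l}+\sqrt{v_{l'}}\ge\sqrt{\kappa_l+\kappa_{l'}}$ for all l and l′.*

Taking l = l′ recovers the bound $\kappa_l/2$. Insisting on zero error at zero bias forces $v_l\ge\kappa_l$, which is what SZ's strategy attains.

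## 8 Discussion and Conclusion

*The cost of dynamic consistency.* Commitment does not affect the limiting error. It affects how patient Agent must be to approach it. For fixed N and κ > 0, coming within η of the limit takes a mean horizon 1/(1−δ) of order $\eta^{-1}$ with commitment and $\eta^{-3/2}$ without it. With no bias, both take order $\eta^{-2}$.

*Own payoffs.* Our lower bounds use the fact that Agent's own payoff is reported with bias, as SZ's general noise model allows. They do not apply to SZ's example (i), in which she observes it exactly and can learn by experimenting.

*An open question.* For N ≥ 3 we have not identified the leading constant of $\Gamma^{\rm seq}$. Our lower bound keeps the experts in two fixed camps, and Nature may do better by regrouping them over time.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Let |·| be the Euclidean norm, and define

$$Y_j(p)=F(p)+(e_j-p)\cdot\nabla F(p).$$

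We use these numbers to keep track of promised continuation regrets, in the manner of Abreu et al. (1990) and Kamble et al. (2016). Within a period write p and p′ for the current and next lottery, and put

$$x=p-\bar p,\qquad x'=p'-\bar p,\qquad \Delta=p'-p,\qquad g=y-\kappa p.$$

**Step 1: a one-period inequality.** The first-order condition for (4) is

$$(e_j-p')\cdot\big(\nabla F(p)+g-\delta\nabla F(p')\big)\le0.$$

With $D=F(p')-F(p)-\Delta\cdot\nabla F(p)$, it gives

$$\delta Y_j(p')\ge Y_j(p)+(e_j-p)\cdot g+D-\beta F(p')-\Delta\cdot g.$$

By (2), $r(j)=(e_j-p)\cdot g-\kappa|x|^2$. Also $\Delta\cdot g-\kappa|x|^2=\Delta\cdot y-\kappa\,x\cdot x'$. Taylor's formula gives $D=\kappa|\Delta|^2/2+D_0$, where

$$D_0=\sum_i\Delta(i)^2\int_0^1\frac{1-\tau}{8G(p(i)+\tau\Delta(i))}\,d\tau.$$

Therefore

$$r(j)\le\delta Y_j(p')-Y_j(p)+Q,\qquad Q=\beta F(p')+\Delta\cdot y-D_0-\frac\kappa2\big(|x|^2+|x'|^2\big).\tag{5}$$

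**Step 2: bounding Q.** Let $G_i=(2G(p(i))+G(p'(i)))/3$. The density 2(1−τ) on [0,1] has mean 1/3. Since G is convex, the mean of $G(p(i)+\tau\Delta(i))$ under this density is at most $G_i$. Jensen's inequality and the arithmetic–geometric mean inequality give

$$D_0\ge\sum_i\frac{\Delta(i)^2}{16G_i}\ge\sum_i\Big(\frac{|\Delta(i)|}2-G_i\Big).$$

The coordinates of Δ sum to zero and $y\in[0,1]^N$, so $\Delta\cdot y\le\sum_i|\Delta(i)|/2$. Hence

$$\Delta\cdot y-D_0\le\sum_iG_i=Na_0+a_1+\frac{a_2}3\big(2|x|^2+|x'|^2\big),$$

and

$$Q\le Na_0+a_1+\beta F(p')-(\kappa-a_2)|x'|^2+\Big(\frac{2a_2}3-\frac\kappa2\Big)\big(|x|^2-|x'|^2\big).$$

The last coefficient has absolute value at most κ/2. For any numbers $A_s\in[0,1]$, the sum $\sum_{s\ge0}\delta^s(A_s-A_{s+1})=A_0-\beta\sum_{s\ge0}\delta^sA_{s+1}$ lies in [−1,1]. The terms $Y_j$ in (5) are bounded and telescope. Thus

$$\beta\sum_{s\ge t}\delta^{s-t}r_s(j)\le Na_0+a_1-\beta Y_j(p_t)+\max_p\big\{\beta F(p)-(\kappa-a_2)|x|^2\big\}+\frac{\beta\kappa}2.\tag{6}$$

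**Step 3: part (a).** The coordinates of ∇F lie in an interval of length L. By convexity,

$$0\le F(p)\le x\cdot\nabla F(p)\le\frac L2\sum_i|x(i)|\le L\min\Big\{1,\frac{\sqrt N|x|}2\Big\}.\tag{7}$$

Moreover $-Y_j(p)\le(p-e_j)\cdot\nabla F(p)\le L$ and κ ≤ L. Now (6) gives the stated inequality, and (3) gives the bound on $\Gamma^{\rm seq}$.

**Step 4: part (b).** Put

$$K=\frac{\pi\beta}8\Big(1-\frac1N\Big)\sqrt{\frac N\kappa},\qquad H=(K/2)^{2/3}.$$

Choose $a_0=H/N$, $a_1=0$ and $a_2=\kappa(1-\beta^{1/3})$. Then $L\le\kappa+\pi/(8\sqrt{a_0a_2})$. So $L=O(\beta^{-1/3})$ and

$$\beta(1-1/N)L\le K/\sqrt H+O(\beta).$$

Next, $-Y_j(p)=[x\cdot\nabla F(p)-F(p)]+(\bar p-e_j)\cdot\nabla F(p)$. The second summand is at most (1−1/N)L. The first equals

$$\sum_i\int_0^{x(i)}vf''(1/N+v)\,dv\le N\int_0^1v\Big(\kappa+\frac1{8(a_0+a_2v^2)}\Big)dv=O(\ln(1/\beta)).$$

By (7), the maximum in (6) is at most $N\beta^2L^2/(16\kappa\beta^{1/3})=O(\beta)$. Hence

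$$\Gamma^{\rm seq}\le H+K/\sqrt H+O(\beta\ln(1/\beta))=3(K/2)^{2/3}+O(\beta\ln(1/\beta)).$$

Since $C_*^3=27\pi^2/1024$, this is (b).

**Step 5: part (c).** Choose $a_0=\beta/(16\kappa\delta)$ and $a_1=a_2=0$. Then $\beta F(p')=\kappa(1+\delta)|x'|^2/2$ and $D_0=\kappa\delta|\Delta|^2/\beta$. Let $y^\circ$ be y minus the mean of its coordinates. The convex function $|y^\circ|^2$ is maximized at a vertex of the cube, so it is at most $\lfloor N^2/4\rfloor/N=\rho N/4$. Therefore

$$\Delta\cdot y-D_0\le\frac{\beta|y^\circ|^2}{4\kappa\delta}\le\frac{\rho N\beta}{16\kappa\delta},\qquad Q\le\frac\kappa2\big(\delta|x'|^2-|x|^2\big)+\frac{\rho N\beta}{16\kappa\delta}.$$

Take the discounted sum of (5) from period 1. The telescoping terms vanish because $p_1=\bar p$ and $Y_j(\bar p)=0$. ∎

### A.2 Proof of Proposition 2

**Step 1: Nature can make (3) an equality.** Fix an expert j, called the *target*, and a law on $\{0,1\}^N$ whose means m(i) lie within d/2 of 1/2. Put

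$$b(j)=\frac{1-\theta}2,\qquad b(i)=\frac{1+\theta}2\ \ (i\ne j),\qquad \bar u(i)=\frac{m(i)-\lambda b(i)}{1-\lambda}.$$

We have $|m(i)-\lambda b(i)-(1-\lambda)/2|\le(d+\kappa)/2=(1-\lambda)/2$, so $\bar u(i)\in[0,1]$.

For each i consider the following experiment. The payoff u(i) is Bernoulli with mean $\bar u(i)$. The report equals u(i) with probability 1−λ, and otherwise is an independent Bernoulli variable with mean b(i). This report has mean m(i).

Let Nature draw y from the given law, and then draw each u(i) from its conditional law given y(i) in this experiment. Then Eξ(i) = b(i). (If λ = 0, then u = y and we set ξ = b.) The draw is admissible, and (3) is an equality for the target. If λ > 0, the same holds for the deterministic draw y = m, $u=\bar u$.

**Step 2: a recursion over beliefs.** Split J into a camp A of size ⌊N/2⌋ and its complement B. Put

$$q=\frac{|A|}N\in\Big[\frac13,\frac12\Big],\qquad k=\kappa\Big(\frac1{|A|}+\frac1{|B|}\Big)=\frac{4\kappa}{\rho N}<1,\qquad x_0=\frac d{12}.$$

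Note that 4q(1−q) = ρ. Nature will report only the indicator vectors $\mathbf 1_A$ and $\mathbf 1_B$, with history-dependent probabilities within d/2 of 1/2.

Fix Agent's strategy. For a history h of her choices and such reports, let $W_j(h)$ be the supremum of $E[\beta\sum_{s\ge t}\delta^{s-t}r_s(j)]$ over these Natures, where t is the period following h. These numbers are bounded. Suppose the strategy has error ε, and put Γ = (1−λ)ε − (1−1/N)κ. By Step 1, $W_j(h)\le\Gamma$ at the empty history in the ex ante case, and at every history in the sequential case.

Let $W_A$ and $W_B$ be the averages of $W_j$ over the two camps. Define the concave function

$$\varphi(x)=\inf_h\big\{(q+x)W_A(h)+(1-q-x)W_B(h)\big\},\qquad -q\le x\le1-q.$$

In both cases φ ≤ Γ. We claim that, for $|x|\le x_0$ and $0\le s\le x_0$,

$$\varphi(x)\ge\beta\big[(1-k|x|)s-kx^2\big]+\delta\,\frac{\varphi(x+s)+\varphi(x-s)}2.\tag{8}$$

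Put μ = (1−kx)/2 and σ = (1−k|x|)s. For a target in A or in B, respectively, let Nature report $\mathbf 1_A$ with probability

$$\mu_A=\mu+\frac\sigma{2(q+x)},\qquad \mu_B=\mu-\frac\sigma{2(1-q-x)}.$$

Both are within $x_0/2+2x_0\le d/2$ of 1/2. A history h has finitely many successors h′, and Nature can continue almost optimally after each. So

$$W_j(h)\ge E^j[\beta r(j)+\delta W_j(h')],$$

where $E^j$ refers to the draw for target j. Average these inequalities with the weights w that spread q+x evenly over A and 1−q−x evenly over B.

Consider first the current term. The averaged mean report $\bar m(i)$ equals μ on A and 1−μ on B. Also $\sum_jw(j)E^jy(j)=w\cdot\bar m+\sigma$. If p is Agent's lottery at h, then

$$\sum_jw(j)E^jr(j)=w\cdot\bar m+\sigma-p\cdot\big[\bar m+\kappa(w-\bar p)\big].$$

The vector in brackets has equal coordinates, because 2μ−1+kx = 0. We may therefore replace p by w. The result is $\sigma-\kappa|w-\bar p|^2=\sigma-kx^2$.

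Now consider the continuation. Agent's choice has the same law for all targets. Given her choice, the report $\mathbf 1_A$ carries total weight μ, of which camp A has the fraction q+x+σ/(2μ). The report $\mathbf 1_B$ carries weight 1−μ, of which A has the fraction q+x−σ/(2(1−μ)). So the averaged continuation is at least

$$\mu\,\varphi\Big(x+\frac\sigma{2\mu}\Big)+(1-\mu)\,\varphi\Big(x-\frac\sigma{2(1-\mu)}\Big).$$

The two displacements have mean zero and absolute value at most s. On [x−s, x+s] the function φ lies above its chord, which proves (8).

**Step 3: part (a).** Let $0<s\le x_0/2$. Start a random walk at $X_0=0$. It takes fair steps ±s while $|X_t|\le x_0/2$, and otherwise stays put. Then $|X_t|\le x_0$ and $EX_t^2\le s^2t$, so

$$\beta\sum_{t\ge0}\delta^tEX_t^2\le V:=s^2/\beta.$$

Iterating (8) along the walk, with step s or 0, gives

$$\Gamma\ge\varphi(0)\ge\beta\sum_{t\ge0}\delta^tE\big[s-s\mathbf 1\{|X_t|>x_0/2\}-ks|X_t|-kX_t^2\big].$$

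By the Chebyshev and Cauchy–Schwarz inequalities,

$$\Gamma\ge s\big(1-4V/x_0^2-k\sqrt V\big)-kV.$$

With $s=\min\{\beta/(4k),\,x_0\sqrt\beta/4\}$, the right side is at least s/4. This proves the first claim. For fixed k > 0 and small β, take s = β/(2k). The right side is then $(1-o(1))\beta/(4k)$, which proves the second.

**Step 4: sequential optimality limits curvature.** Suppose now that $W_j(h)\le\Gamma$ at every history. Put $Z_A=\Gamma-W_A\ge0$ and $Z_B=\Gamma-W_B\ge0$. Then

$$\psi(x):=\Gamma-\varphi(x)=\sup_h\big\{(q+x)Z_A(h)+(1-q-x)Z_B(h)\big\}.$$

Let M = ψ(0) ≥ 0 and H = φ(0), so Γ = H+M. Inequality (8) with x = s = 0 gives H ≥ 0.

Because $Z_A$ and $Z_B$ are nonnegative, $Z_A(h)\le M/q$ and $Z_B(h)\le M/(1-q)$ for every h. All slopes of the convex function ψ thus lie in [−M/(1−q), M/q]. It follows that φ(x) ≤ H+3M|x|. It also follows that the second derivative of ψ is a measure ν on (−q, 1−q) whose total mass satisfies

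$$\|\nu\|\le\frac M{q(1-q)}=\frac{4M}\rho.\tag{9}$$

By (8) and δ ≤ 1,

$$2\beta\big[(1-k|x|)s-kx^2-\varphi(x)\big]\le\psi(x+s)+\psi(x-s)-2\psi(x)=\int(s-|x-v|)_+\,\nu(dv).$$

Integrate over an interval $I\subset[-x_0,x_0]$, and let $I^s$ be its s-neighborhood. For $0<s\le x_0$ we obtain

$$\nu(I^s)\ge\frac{2\beta}{s^2}\int_I\big[(1-k|x|)s-kx^2-\varphi(x)\big]dx.\tag{10}$$

**Step 5: the first claim of (b).** If $N\sqrt\beta\le\kappa$, then β ≤ k². Take

$$\ell=x_0(\beta/k^2)^{1/3}\le x_0,\qquad I=[-\ell,\ell],\qquad s=4k\ell^2\le x_0.$$

If Γ ≤ s/3, the integrand in (10) is at least s(11/12−1/4−1/3) = s/3. Then (9) and M ≤ Γ give Γ ≥ ρβℓ/(3s). In all cases, therefore,

$$\Gamma\ge\min\Big\{\frac{4k\ell^2}3,\frac{\rho\beta}{12k\ell}\Big\}\ge c_d(N\beta^2/\kappa)^{1/3}.$$

**Step 6: the second claim of (b).** Take a sequence β → 0 and strategies along which $\Gamma/\beta^{2/3}$ tends to $\liminf\Gamma^{\rm seq}/\beta^{2/3}$. This limit is finite by Proposition 1. Along a subsequence, $H/\beta^{2/3}\to H_*\ge0$ and $M/\beta^{2/3}\to M_*\ge0$.

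Fix finitely many disjoint compact intervals $T_i$ and numbers $\sigma_i>0$. Apply (10) with $I=\beta^{1/3}T_i$ and $s=\beta^{2/3}\sigma_i$. For small β these choices are allowed and the neighborhoods $I^s$ are disjoint. On these intervals, Step 4 gives $\varphi\le(H_*+o(1))\beta^{2/3}$. Summing, using (9), and passing to the limit yields

$$\frac{4M_*}\rho\ge\sum_i\int_{T_i}\frac{2(\sigma_i-H_*-kv^2)}{\sigma_i^2}\,dv.$$

Choose the intervals away from zero, and set $\sigma_i=2(H_*+kv_i^2)$ for some $v_i\in T_i$. As the intervals become short and exhaust the line, we get

$$\frac{4M_*}\rho\ge\int_{-\infty}^\infty\frac{dv}{2(H_*+kv^2)}.$$

Hence $H_*>0$, and the integral equals $\pi/(2\sqrt{kH_*})$. Finally,

$$H_*+M_*\ge H_*+\frac{\rho\pi}{8\sqrt{kH_*}}\ge3\Big(\frac{\rho^2\pi^2}{256k}\Big)^{1/3}=\rho\,C_*(N/\kappa)^{1/3}.\qquad∎$$

### A.3 Proof of Theorem 2

**Step 1: z ≤ 1.** The lower bounds are in Proposition 2. Here β ≤ κ²/N² ≤ 1/16, so Proposition 1(c) gives $\Gamma^{\rm com}\le z\sqrt\beta$.

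For the sequential bound put $H=(N\beta^2/\kappa)^{1/3}=z^{1/3}\sqrt\beta$, and choose $a_0=H/N$, $a_1=0$, $a_2=\kappa$. Then βL ≤ βκ+πH/8 and βκ ≤ H. Proposition 1(a) gives $\Gamma^{\rm seq}\le6H$.

**Step 2: the upper bound for z ≥ 1.** Put n = min{z,N} and $H=\sqrt{\beta\ln(1+n)}$. Choose $Na_0=a_1=H$ and $a_2=\kappa$.

For v ≤ (1+n)/N use G(v) ≥ H(1/N+v). This range contributes at most ln(2+n)/H to $\int_0^1dv/G(v)$. Larger v occur only if n = z. There G(v) ≥ κ(v−1/N)², and the contribution is at most $N/(\kappa z)=1/\sqrt\beta$. Since ln(2+n) ≤ 2 ln(1+n), $\sqrt\beta\le H/\sqrt{\ln2}$ and κ < 1/2,

$$\beta L\le\beta\kappa+(2H+\sqrt\beta)/8\le4H/3.$$

Proposition 1(a) gives $\Gamma^{\rm seq}\le6H$. We also have $\Gamma^{\rm seq}\le1$.

**Step 3: the lower bound for z ≥ 1.** If z ≤ 10⁵/d², Proposition 2(a) suffices. Otherwise we adapt the standard argument with one hidden good expert (see Cesa-Bianchi and Lugosi, 2006). Now put

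$$n=\min\{N,\lfloor\sqrt z\rfloor\}\ge2,\qquad \sigma=\frac d4\min\{1,\sqrt{\beta\ln n}\}.$$

Split J into n camps, each of size at least N/(2n). Draw a camp g uniformly, and then a target j uniformly from it. All members of a camp receive the same Bernoulli report. Reports are independent across camps and periods, with mean 1/2+σ in camp g and 1/2 elsewhere. Step 1 of A.2 makes (3) an equality for the target.

Given g, Agent's observations are independent of j. So $\Pr(i_t=j)\le2n/N$, and

$$E\,r_t(j)\ge\sigma\Pr(i_t\notin g)-2\kappa n/N.$$

Let $P_0$ be the law under which all means are 1/2. Let $\Lambda_g$ be the likelihood ratio of the first t−1 periods given g, relative to $P_0$. For t−1 ≤ 1/β,

$$E_0\Lambda_g^2=(1+4\sigma^2)^{t-1}\le n^{1/4}.$$

Applying Cauchy–Schwarz twice,

$$\Pr(i_t\in g)\le\frac1n\sum_gn^{1/8}\sqrt{P_0(i_t\in g)}\le n^{-3/8}\le\frac45.$$

These periods carry at least half of the discount weight. Therefore $\Gamma^{\rm com}\ge\sigma/10-2\kappa n/N$.

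We have $2\kappa n/N\le2\sqrt{\beta/z}$, z > 10⁵/d² and $\sigma\ge(d/4)\sqrt{\beta\ln2}$. So the subtracted term is at most σ/20, and $\Gamma^{\rm com}\ge\sigma/20$. The claim follows because $1+\min\{z,N\}\le n^4$. ∎

### A.4 Proof of Proposition 3

Fix η ∈ (0, d/2]. In every period let expert 1 have report 1/2+η and all other experts 1/2. Use the deterministic payoffs of Step 1 of A.2 with target 2. Whenever Agent follows expert 1, her regret for expert 2 is (κ−η)/(1−λ).

Consider the history in which she followed expert 1 in period 1. From then on her score is at most that of expert 1 and strictly above all other scores. A better-reply strategy therefore follows expert 1 forever, so (1−λ)ε ≥ κ−η.

The same reports are admissible under θ = 0, with ξ ≡ 1/2. Expert 1 is then truly the best, by the margin η/(1−λ). If Agent's error vanishes in that case, her discounted probability of following expert 1 tends to one. Her behavior depends only on what she observes, so under the biased Nature liminf (1−λ)ε ≥ κ−η. Letting η → 0 proves both claims. ∎

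### A.5 Proof of Proposition 4

**Step 1: (i) implies (ii).** We may assume $\kappa_l+\kappa_{l'}>0$. Fix $g\in(-\kappa_l,\kappa_{l'})$, and let the reports always be ((1+g)/2, (1−g)/2). At every bias level we have |g| ≤ λ ≤ d, so the deterministic construction in Step 1 of A.2 applies.

Let P be Agent's discounted probability of following expert 1. Target 1 under $\theta_l$ and target 2 under $\theta_{l'}$ give

$$(1-P)(\kappa_l+g)\le v_l+o(1),\qquad P(\kappa_{l'}-g)\le v_{l'}+o(1).$$

Thus $1\le v_l/(\kappa_l+g)+v_{l'}/(\kappa_{l'}-g)$. The infimum of the right side over g is $(\sqrt{v_l}+\sqrt{v_{l'}})^2/(\kappa_l+\kappa_{l'})$.

**Step 2: (ii) implies (i).** Introduce 2m auxiliary experts (j,l). Agent keeps a lottery $\omega_t$ over them and plays its marginal $p_t$ on j. The auxiliary payoffs are

$$\zeta_t(j,l)=(e_j-p_t)\cdot y_t+\kappa_l(1-p_t(j))-v_l.$$

Write $p=p_t$. Then

$$\omega_t\cdot\zeta_t\le\max_{l,l'}\big\{p(1)p(2)(\kappa_l+\kappa_{l'})-p(1)v_l-p(2)v_{l'}\big\}\le0.$$

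The last inequality follows from (ii) and the Cauchy–Schwarz bound $p(1)v_l+p(2)v_{l'}\ge p(1)p(2)(\sqrt{v_l}+\sqrt{v_{l'}})^2$.

The auxiliary payoffs lie in a fixed bounded interval. Rescale them to [0,1], and update $\omega_t$ by (4) with κ = 0 and the parameters of Step 2 of A.3. Proposition 1(a) holds for every sequence, so

$$\beta\sum_{s\ge t}\delta^{s-t}\zeta_s(j,l)\le O(\sqrt\beta)$$

uniformly over histories, t, j and l. Inequality (3) with $\kappa=\kappa_l$ now gives (i). ∎
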